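# The Disc is the Extremal Window for Uniform Two-Colour Polygonal Mosaics

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Random lines have been used to study convex figures for more than 150 years. Crofton (1868) found that two independent isotropic chords of a convex domain with area $A$ and perimeter $L$ cross with probability $2\pi A/L^2$. The isoperimetric inequality therefore says that a crossing is most likely in a disc.

The same lines took on a statistical role when Arak (1982) and Arak and Surgailis (1989) used them to build Markov fields with polygonal realisations. Such a field is specified by a density relative to the polygonal colouring measure. This measure is obtained by throwing a Poisson process of lines across a window and counting the colourings that the lines can support. The simplest density is a constant, and Arak and Surgailis raised the question of whether it can be normalised.

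For two colours and homogeneous isotropic lines, Clifford (1990) showed that it can, provided that the mean number of lines meeting the window is less than 1. Finiteness at every intensity has since been proved for two-colour mosaics with non-intersecting contours (Schreiber 2005) and for T-tessellations (Kahn 2015). Both of these models forbid the crossings which Clifford's measure allows.

Clifford's condition does not involve the shape of the window. It is natural to ask for the best condition of this kind, and for the shape which attains it. We answer both questions for two colours, homogeneous isotropic lines and bounded convex windows. The constant 1 can be replaced by $u_*\approx1.8416$, a characteristic value of Mathieu's equation, and by nothing larger. At $u_*$ the measure is infinite for the disc and finite for every other convex window. At each smaller value of the mean number of lines, the disc is the unique window with the largest expected number of colour changes along its edge.

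These statements follow from a sharp isoperimetric inequality for the integral operator which records whether two chords cross. The inequality contains a parameter. At one end of its range it gives the classical isoperimetric inequality. At the other it says that the disc uniquely maximises the largest eigenvalue of the operator.

The closest earlier results known to us concern a fixed number of chords. For a chain of two chords there is Crofton's formula. For a chain of three, the extremal property of the disc follows from Blaschke's (1918) inequality for the mean square chord length. Sulanke (1965) studied the number of crossings among finitely many chords. Exner et al. (2006) solved a different spectral problem by means of chord inequalities. There the circle minimises a largest eigenvalue, so that a single trial function is enough, whereas here every function has to be controlled. Our method extends the Fourier proof of the isoperimetric inequality given by Hurwitz (1902), applying it to an infinite sequence of closed curves at once.

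The theorems are stated in Section 2, where the colourings are also counted. The inequality is proved and applied in Section 3.

## 2. The Uniform Polygonal Field

### 2.1. Notation

Let $T\subset\mathbb R^2$ be a nonempty bounded open convex set, with area $A$, perimeter $L$ and mean diameter $d_T=L/\pi$. Its isoperimetric deficit
$$\Delta=1-4\pi A/L^2$$
lies in $[0,1)$ and vanishes only for discs. Let $\nu$ be the motion-invariant measure on the lines meeting $T$, normalised to have mass 1. An isotropic Poisson line process of intensity $\lambda$ places on $T$ a Poisson number of independent lines with distribution $\nu$. The mean of this number is
$$u=\lambda d_T .$$

Let $C$ be a finite set of colours. A map $\chi:T\to C$ is a *polygonal colouring* on a finite set of lines $\ell$ if its discontinuity set consists of exactly one interval of positive length from each line of $\ell$. Colourings which agree almost everywhere are identified, so the colours on the two sides of an interval differ. We write $\Omega_T^\ell$ for the set of these colourings and $\Omega_T$ for the union over $\ell$. The polygonal colouring measure is
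$$\gamma_T(\mathcal A)=e^{-u}\sum_{n=0}^\infty\frac{u^n}{n!}\int|\mathcal A\cap\Omega_T^\ell|\,\nu^n(d\ell),\qquad \mathcal A\subseteq\Omega_T. \tag{2.1}$$
When it is finite, we call its normalisation the *uniform field*. The number of interval endpoints on $\partial T$, which is the number of colour changes along the edge of the window, is denoted by $2N(\chi)$.

Put $k(g,g')=1$ if the lines $g$ and $g'$ meet in $T$, and $k(g,g')=0$ otherwise. The *crossing operator* on the real space $L^2(\nu)$ is
$$Kf(g)=\int k(g,g')f(g')\,\nu(dg').$$
It is symmetric and Hilbert–Schmidt, and we denote its norm by $\kappa(T)$. Since $|\langle f,Kf\rangle|\le\langle|f|,K|f|\rangle$, the norm is an eigenvalue with a non-negative eigenfunction. Crofton's formula gives $\kappa(T)\ge\langle1,K1\rangle=2\pi A/L^2>0$.

For $u>0$, let $\phi=\phi_u$ be the solution on $[0,\pi]$ of the Mathieu equation
$$\phi''(\alpha)+\frac{2u}{\pi}\sin\alpha\;\phi(\alpha)=0,\qquad\phi(\pi/2)=1,\quad\phi'(\pi/2)=0. \tag{2.2}$$
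It is symmetric about $\pi/2$. We define $u_*$ to be the least $u$ for which $\phi_u(0)=0$. Thus $2u_*/\pi$ is the first Dirichlet eigenvalue with weight $\sin\alpha$, and the Rayleigh quotient of $\sin\alpha$ shows that
$$u_*\le3\pi^2/16. \tag{2.3}$$
For $u\le u_*$, Sturm's comparison theorem shows that $\phi$ is positive, and hence concave, on $(0,\pi)$. We set
$$\bar\phi=\frac12\int_0^\pi\phi\sin\alpha\,d\alpha=\frac{\pi\phi'(0)}{2u},\qquad\rho(u)=\frac{\phi(0)}{\bar\phi}.$$
Then $\rho(u)>0$ for $u<u_*$, and $\rho(u_*)=0$. We can now state the results.

**Theorem 1.** *Let $|C|=2$ and let $T$ be a bounded convex domain. If $\lambda d_T<u_*$, then $\gamma_T$ is finite. If $\lambda d_T=u_*$, then $\gamma_T$ is finite if and only if $T$ is not a disc. For a disc, $\gamma_T$ is infinite whenever $\lambda d_T\ge u_*$.*

**Theorem 2.** *Let $|C|=2$, let $T$ be a bounded convex domain and suppose that $0<u=\lambda d_T<u_*$. Under the uniform field, $N$ has a Poisson distribution with mean at most*
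$$\pi\,\frac{\phi_u'(0)}{\phi_u(0)}-u .$$
*The bound is attained if and only if $T$ is a disc.*

**Theorem 3.** *Let $T$ be a bounded convex domain, let $0<u\le u_*$ and put $\varepsilon=1/13000$. For every $f\in L^2(\nu)$,*
$$u\langle f,Kf\rangle+\rho(u)\langle1,f\rangle^2\le(1-\varepsilon u\Delta)\,\|f\|^2. \tag{2.4}$$
*If $T$ is a disc, equality holds for some positive $f$. In particular*
$$\kappa(T)\le1/u_*-\varepsilon\Delta, \tag{2.5}$$
*and $\kappa(T)=1/u_*$ if and only if $T$ is a disc.*

No attempt has been made to optimise $\varepsilon$.

### 2.2. Counting Colourings

Almost surely, no three of the lines are concurrent and no two meet on $\partial T$. We assume this from now on. The *crossing graph* of $\ell$ has the lines as its vertices, two lines being adjacent when they meet in $T$.

**Lemma 1.** *If $|C|=2$, then*
$$|\Omega_T^\ell|=2\sum_\Gamma4^{p(\Gamma)}.$$
*Here $\Gamma$ runs over the spanning subgraphs of the crossing graph with all degrees at most 2, and $p(\Gamma)$ is the number of components which are paths with at least two vertices. For the colourings associated with $\Gamma$, $N$ is the number of path components, isolated vertices included.*

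*Proof:* With two colours, an even number of discontinuity segments must issue from each point of $T$. An endpoint of an interval inside $T$ is therefore also an endpoint of exactly one other interval. Joining two lines when their intervals share such an endpoint produces a graph $\Gamma$ of the stated kind.

Conversely, let $\Gamma$ be given. A line of degree 2 must carry the interval between its intersections with its two neighbours. A line of degree 0 must carry its whole chord. A line of degree 1 carries one of the two intervals joining its intersection with its neighbour to $\partial T$. This gives $4^{p(\Gamma)}$ systems of intervals. In each system an even number of segments issue from every point of $T$. Since $T$ is simply connected, each is the discontinuity set of exactly two colourings. Every path component contributes two endpoints on $\partial T$, and a cycle contributes none. □

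We write
$$M_T(u)=\sum_{n=0}^\infty u^n\langle1,K^n1\rangle .$$

**Lemma 2.** *If $|C|=2$, then $\gamma_T$ is finite if and only if $u\kappa(T)<1$. In that case $N$ has a Poisson distribution with mean $2uM_T(u)-u$. If $|C|\ge3$, then $\gamma_T$ is infinite for every $u>0$.*

*Proof:* (i) Let $|C|=2$. On $n\ge2$ labelled vertices there are $n!/2$ paths, and each lies in the crossing graph with probability $\langle1,K^{n-1}1\rangle$. On $n\ge3$ vertices there are $(n-1)!/2$ cycles, each with probability $\operatorname{tr}K^n$. Distinct components involve independent lines. Lemma 1 and the exponential formula therefore give, for $z>0$, the identity of non-negative series
$$\int z^N d\gamma_T=2e^{-u}\exp\Big(z\,\big(2uM_T(u)-u\big)+\sum_{n\ge3}\frac{u^n}{2n}\operatorname{tr}K^n\Big). \tag{2.6}$$

Write $\kappa=\kappa(T)$. We have $\langle1,K^n1\rangle\le\kappa^n$ and $\operatorname{tr}K^n\le\kappa^{n-2}\operatorname{tr}K^2$. Hence (2.6) is finite when $u\kappa<1$, and it then identifies the distribution of $N$. On the other hand, let $f\ge0$ be a unit eigenfunction for $\kappa$. Then $\langle1,K^{2j}1\rangle\ge\kappa^{2j}\langle1,f\rangle^2$, so that $M_T(u)=\infty$ when $u\kappa\ge1$.

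(ii) Let $|C|\ge3$. If $n$ whole chords have $x$ crossings, they divide $T$ into $1+n+x$ cells. These fall into two classes, with adjacent cells in different classes. Give one colour to the smaller class and use two other colours freely on the larger. This produces at least $2^{x/2}$ colourings. By Jensen's inequality, the integral in the $n$th term of (2.1), with $\mathcal A=\Omega_T$, is at least $2^{n(n-1)\langle1,K1\rangle/4}$. The series therefore diverges. □

If $k$ is replaced by the constant 1, then (2.6) with $z=1$ reproduces the generating function in Lemma 6 of Clifford (1990). The path and cycle count is thus already implicit in that lemma, and his condition corresponds to the bound $\kappa(T)\le1$.

## 3. An Isoperimetric Inequality for Crossing Chords

Since $\nu$ is normalised, we may rescale so that $L=2\pi$. Throughout this section $n$ denotes an odd integer, positive unless stated otherwise, and integrals in $\alpha$ are over $(0,\pi)$.

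### 3.1. A Fourier Expansion

Parametrise $\partial T$ anticlockwise by arc length $s$. Let $e^{i\theta(s)}$ be the unit tangent, which exists for almost every $s$. We write $\mathbb E$ for the average over $s\in[0,2\pi)$, and put
$$\hat w(j)=\mathbb E\,[w(s)e^{-ijs}],\qquad\operatorname{Var}w=\mathbb E|w|^2-|\mathbb Ew|^2 .$$

An oriented line which meets $T$ is determined by its point of entry $s$ and its direction $\psi=\theta(s)+\alpha$, where $0<\alpha<\pi$. In these coordinates the invariant probability measure is $\sin\alpha\,d\alpha\,ds/4\pi$ (Santaló 1976, Ch. 3). For $f\in L^2(\nu)$, let $f_s(\alpha)$ be the value of $f$ on this line. For a real function $h$ on $(0,\pi)$ we define
$$W(h)=\int h^2\sin\alpha\,d\alpha,\qquad c_n(h)=\int h\sin\alpha\;e^{in\alpha}\,d\alpha .$$
Then
$$\|f\|^2=\tfrac12\,\mathbb E\,W(f_s),\qquad\langle1,f\rangle=\tfrac12\,\mathbb E\int f_s\sin\alpha\,d\alpha. \tag{3.1}$$
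The functions $e^{\pm in\alpha}$ form an orthogonal basis of $L^2(0,\pi)$, so that
$$\sum_n|c_n(h)|^2=\frac\pi2\int h^2\sin^2\alpha\,d\alpha. \tag{3.2}$$

**Lemma 3.** *Let $w_n(s)=c_n(f_s)e^{in\theta(s)}$. Then*
$$\langle f,Kf\rangle=\frac2{\pi^2}\sum_n\sum_{j\ne0}\frac{|\hat w_n(j)|^2}{nj},$$
*where $j$ runs over all nonzero integers and the series converges absolutely.*

*Proof:* Absolute convergence follows from (3.2) and Parseval's identity.

Let the oriented line $g$ enter at $s$, leave at $s^*$ and have direction $\psi$. Let $t$, $t^*$ and $\psi'$ be the corresponding quantities for $g'$. Denote by $J$ the indicator of the anticlockwise arc from $s$ to $s^*$, which is the part of $\partial T$ to the right of $g$. The difference $J(t)-J(t^*)$ is $1$ if $g'$ crosses $g$ within $T$ from right to left, $-1$ if it crosses from left to right, and $0$ otherwise. For almost every pair of lines, therefore,
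$$k(g,g')=\big(J(t)-J(t^*)\big)\operatorname{sgn}\sin(\psi'-\psi).$$

Put $e_j(g)=e^{-ijs}-e^{-ijs^*}$. The two factors have the Fourier expansions
$$J(t)-J(t^*)=\sum_{j\ne0}\frac{e_j(g)\overline{e_j(g')}}{2\pi ij},\qquad
\operatorname{sgn}\sin(\psi'-\psi)=\sum_{n\in2\mathbb Z+1}\frac{2i}{\pi n}\,e^{in(\psi-\psi')}.$$
Their symmetric partial sums converge almost everywhere. They are also uniformly bounded, because those of $\sum\sin(jx)/j$ are. We may thus multiply the expansions and integrate term by term against $f(g)f(g')$.

Reversing the orientation of $g$ exchanges $s$ and $s^*$ and changes the sign of $e^{in\psi}$. The mean of $fe^{in\psi}e_j$ over oriented lines is therefore twice the mean of $fe^{in\psi}e^{-ijs}$, and so equals $\hat w_n(j)$. The term $(n,j)$ contributes $|\hat w_n(j)|^2/(\pi^2nj)$, and the term $(-n,-j)$ contributes the same amount. □

By Hurwitz's formula, $\pi\sum_{j\ne0}|\hat w_n(j)|^2/j$ is the signed area of the closed curve with velocity $w_n$. When $f=1$, only the first curve is present, and it is similar to $\partial T$. In the extremal case of Theorem 3, however, the $n$th curve is a circle described $n$ times. For $n\ge3$ this is far from enclosing the greatest area for its length, so the curves cannot be treated one at a time. We shall show that whatever is gained on the higher curves is outweighed by losses elsewhere.

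### 3.2. The Lines through a Boundary Point

Fix $u$ in $(0,u_*]$ and put $m=\pi^2/(4u)$. By (2.3), $m\ge4/3$. Consider the quadratic form
$$S(h)=mW(h)-\sum_n\frac{|c_n(h)|^2}{n^2},$$
and write $S(h,h')$ for the associated symmetric bilinear form.

Since $\phi$ is symmetric about $\pi/2$, each $c_n(\phi)$ is purely imaginary. We write
$$c_n(\phi)=iqb_n,\qquad q=\int\phi\sin^2\alpha\,d\alpha,\qquad b_1=1 .$$
The sine series of $\phi\sin\alpha$ is then determined, and (2.2) gives that of $\phi-\phi(0)$:
$$\phi\sin\alpha=\frac{2q}\pi\sum_nb_n\sin n\alpha,\qquad\phi-\phi(0)=\frac qm\sum_n\frac{b_n}{n^2}\sin n\alpha. \tag{3.3}$$
The second series shows that, whenever $W(h)<\infty$,
$$S(\phi,h)=m\int\phi h\sin\alpha\,d\alpha-m\int\big(\phi-\phi(0)\big)h\sin\alpha\,d\alpha=m\phi(0)\int h\sin\alpha\,d\alpha. \tag{3.4}$$

**Lemma 4.** *We have $\sum_{n\ge3}(n-1)b_n^2<1/8$. Furthermore, $W(\phi)\le2$ and $q\ge1$.*

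*Proof:* Let $B^2=\sum_{n\ge3}(n^2-1)b_n^2$. Both functions in (3.3) are smooth and vanish at $0$ and $\pi$. Their series may therefore be differentiated in $L^2$, and $B$ is finite. Integrating the identity
$$\big((\phi\sin\alpha)'\big)^2-(\phi\sin\alpha)^2=\phi'^2\sin^2\alpha+(\phi^2\sin\alpha\cos\alpha)'$$
and using the first series, we find that the $L^2(0,\pi)$ norm of $\phi'\sin\alpha$ is $qB\sqrt{2/\pi}$.

The second series gives
$$\phi'\sin\alpha=\frac qm\Big(\sin\alpha\cos\alpha+\sin\alpha\sum_{n\ge3}\frac{b_n}n\cos n\alpha\Big).$$
Since $n^2(n^2-1)\ge72$ for $n\ge3$, the same norm is at most $(q/m)\sqrt{\pi/2}\,\big(\tfrac12+B/\sqrt{72}\big)$. Hence
$$\frac{2m}\pi B\le\frac12+\frac B{\sqrt{72}} .$$
Now $2m/\pi>0.84$ and $1/\sqrt{72}<0.12$, so that $B<0.7$. The first assertion follows because $n-1\le(n^2-1)/4$ for $n\ge3$.

By concavity, $(2/\pi)\min(\alpha,\pi-\alpha)\le\phi\le1$. Thus $W(\phi)\le2$ and $q\ge\pi/4+1/\pi>1$. □

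**Lemma 5.** *Suppose that $W(r)<\infty$ and $\int r\sin\alpha\,d\alpha=0$. Put $x=|c_1(r)|^2$ and $y=\sum_{n\ge3}|c_n(r)|^2$. Then*
$$S(r)\ge\tfrac9{20}x+\tfrac12y\qquad\text{and}\qquad W(r)\le\tfrac52S(r).$$

*Proof:* Let $r^+$ and $r^-$ be the parts of $r$ which are symmetric and antisymmetric about $\pi/2$. By parity and the hypothesis,
$$\operatorname{Re}c_1(r)=\int r^-\sin\alpha\cos\alpha\,d\alpha,\qquad\operatorname{Im}c_1(r)=\int r^+\sin\alpha\,(\sin\alpha-1)\,d\alpha .$$
Apply the Cauchy–Schwarz inequality to each integral, with the symmetric weight $\sin\alpha\,(1-\frac34\sin\alpha)$. Since $(1-\sin\alpha)^2\le\cos^2\alpha$, the sum of the two estimates is
$$x\le I\int r^2\sin\alpha\,\big(1-\tfrac34\sin\alpha\big)\,d\alpha,\qquad I=\int\frac{\sin\alpha\cos^2\alpha}{1-\frac34\sin\alpha}\,d\alpha .$$
For $0\le t\le\frac34$ we have $(1-t)^{-1}\le1+t+4t^2$, so that
$$I\le\frac23+\frac{3\pi}{32}+\frac35<\frac85 .$$
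Together with (3.2), this yields
$$W(r)\ge\frac3{2\pi}(x+y)+\frac58x .$$
As $m\ge4/3$, we obtain
$$S(r)\ge\frac43W(r)-x-\frac y9\ge\Big(\frac2\pi-\frac16\Big)x+\Big(\frac2\pi-\frac19\Big)y\ge\frac9{20}x+\frac12y .$$
Finally, $\frac43W(r)\le S(r)+x+y/9\le\frac{29}9S(r)$, which gives the second assertion. □

**Lemma 6.** *Let $a(s)\ge0$ be square integrable and let $|\zeta(s)|=1$. Then*
$$\operatorname{Var}(a\zeta^n)\le n^2\operatorname{Var}(a\zeta)\qquad\text{and}\qquad\mathbb Ea^2\cdot\operatorname{Var}\zeta\le4\operatorname{Var}(a\zeta).$$

*Proof:* (i) Let primes denote values at a second, independent point of the boundary. Then
$$|a\zeta^n-a'\zeta'^n|^2=(a-a')^2+aa'|\zeta^n-\zeta'^n|^2\le n^2|a\zeta-a'\zeta'|^2 .$$
Averaging over both points gives the first inequality.

(ii) Multiplying $\zeta$ by a constant of modulus 1, we may suppose that $\mathbb E(a\zeta)$ is real and non-negative. With $t=\operatorname{Re}\zeta$ and $t_+=\max(t,0)$, we then have $|\mathbb E(a\zeta)|^2\le\mathbb Ea^2\cdot\mathbb Et_+^2$. Since $1-t_+^2\ge\frac12(1-t)=\frac14|\zeta-1|^2$, it follows that
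$$\operatorname{Var}(a\zeta)\ge\tfrac14\,\mathbb Ea^2\cdot\mathbb E|\zeta-1|^2\ge\tfrac14\,\mathbb Ea^2\cdot\operatorname{Var}\zeta .\qquad\square$$

### 3.3. Proof of Theorem 3

Replacing $f$ by $|f|$ does not decrease the left-hand side of (2.4), so we take $f\ge0$. Put
$$\zeta(s)=e^{i(\theta(s)-s)},\qquad V_n=\sum_{j\ne n}|\hat w_n(j)|^2=\operatorname{Var}\big(c_n(f_s)\zeta^n\big).$$

(i) We first separate the frequency $j=n$ in Lemma 3. For $n=1$ every other frequency has $1/j\le\frac12$, and for $n\ge3$ we use $1/j\le1$. Thus
$$\sum_{j\ne0}\frac{|\hat w_1(j)|^2}j\le\mathbb E|c_1(f_s)|^2-\frac{V_1}2,\qquad
\sum_{j\ne0}\frac{|\hat w_n(j)|^2}{nj}\le\frac{\mathbb E|c_n(f_s)|^2}{n^2}+\frac{n-1}{n^2}V_n .$$
Since $2u/\pi^2=1/(2m)$, Lemma 3 and (3.1) give
$$2m\big(\|f\|^2-u\langle f,Kf\rangle\big)\ge\mathbb E\,S(f_s)+\tfrac12V_1-H,\qquad H=\sum_{n\ge3}\frac{n-1}{n^2}V_n. \tag{3.5}$$

(ii) Write $f_s=a(s)\phi+r_s$, choosing $a(s)$ so that $\int r_s\sin\alpha\,d\alpha=0$. Then $a\ge0$, and $\langle1,f\rangle=\bar\phi\,\mathbb Ea$ by (3.1). From (3.4) we have $S(\phi,r_s)=0$ and $S(\phi)=2m\rho(u)\bar\phi^2$. Consequently
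$$\mathbb E\,S(f_s)\ge2m\rho(u)\langle1,f\rangle^2+\mathbb E\,S(r_s).$$
With $D=\frac12V_1+\mathbb E\,S(r_s)$, inequality (3.5) now implies
$$2m\big(\|f\|^2-u\langle f,Kf\rangle-\rho(u)\langle1,f\rangle^2\big)\ge D-H. \tag{3.6}$$

(iii) We next show that $H\le\frac{35}{36}D$. Let
$$X=\mathbb E|c_1(r_s)|^2,\qquad Y=\sum_{n\ge3}\mathbb E|c_n(r_s)|^2 .$$
By Lemma 5,
$$D\ge\tfrac12V_1+\tfrac9{20}X+\tfrac12Y. \tag{3.7}$$
We apply the triangle inequality for standard deviations to
$$c_n(f_s)\zeta^n=iqb_n\,a\zeta^n+c_n(r_s)\zeta^n .$$
For $n=1$ it gives
$$q\sqrt{\operatorname{Var}(a\zeta)}\le\sqrt{V_1}+\sqrt X. \tag{3.8}$$
For $n\ge3$, with Lemma 6 and (3.8), it gives
$$\sqrt{V_n}\le n|b_n|\big(\sqrt{V_1}+\sqrt X\big)+\big(\mathbb E|c_n(r_s)|^2\big)^{1/2}.$$
The weights $(n-1)/n^2$ are at most $2/9$ for $n\ge3$. Minkowski's inequality and Lemma 4 therefore show that
$$\sqrt H\le\sqrt{V_1/8}+\sqrt{X/8}+\sqrt{2Y/9}.$$
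By the Cauchy–Schwarz inequality and (3.7),
$$H\le\Big(\frac14+\frac5{18}+\frac49\Big)\Big(\frac12V_1+\frac9{20}X+\frac12Y\Big)\le\frac{35}{36}D. \tag{3.9}$$

(iv) It remains to compare $D$ with the deficit. Let $t_j$ be the Fourier coefficients of $e^{i\theta}$, so that $t_0=0$ and $\sum|t_j|^2=1$. Hurwitz's formula $A=\pi\sum_{j\ne0}|t_j|^2/j$ gives
$$\Delta=\sum_{j\ne0}\Big(1-\frac1j\Big)|t_j|^2\le2\big(1-|t_1|^2\big)=2\operatorname{Var}\zeta .$$
Using Lemma 6, then (3.8) with $q\ge1$, and then (3.7), we obtain
$$\Delta\,\mathbb Ea^2\le8\operatorname{Var}(a\zeta)\le8\big(\sqrt{V_1}+\sqrt X\big)^2\le8\Big(2+\frac{20}9\Big)D\le34D .$$
By (3.1) and Lemmas 4 and 5,
$$\|f\|^2\le W(\phi)\,\mathbb Ea^2+\mathbb E\,W(r_s)\le2\,\mathbb Ea^2+\tfrac52D .$$
As $\Delta<1$, it follows that $\Delta\|f\|^2\le71D$. Combining this with (3.6) and (3.9), we arrive at
$$\|f\|^2-u\langle f,Kf\rangle-\rho(u)\langle1,f\rangle^2\ge\frac D{72m}=\frac{uD}{18\pi^2}\ge\frac{u\Delta}{13000}\,\|f\|^2 .$$
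This is (2.4).

(v) Suppose that $T$ is a disc. A chord which has angle $\alpha$ at one end has angle $\pi-\alpha$ at the other. The prescription $f_s=\phi$ therefore defines a positive function $f$ of unoriented lines. Moreover $\zeta$ is constant, so every $V_n$ vanishes, and $a=1$ and $r_s=0$. All the inequalities in (i) and (ii) are then equalities, and so is (2.4).

The statements about $\kappa(T)$ follow on taking $u=u_*$. □

### 3.4. Proofs of Theorems 1 and 2

*Proof of Theorem 1:* By Lemma 2, $\gamma_T$ is finite exactly when $\lambda d_T\,\kappa(T)<1$. By Theorem 3, $\kappa(T)=1/u_*$ for a disc and $\kappa(T)<1/u_*$ otherwise. □

*Proof of Theorem 2:* Since $u<u_*$, the operator $1-uK$ is positive definite and invertible. Take $f=(1-uK)^{-1}1$ in (2.4). Both $\langle1,f\rangle$ and $\langle f,(1-uK)f\rangle$ equal $M_T(u)$, so that
$$M_T(u)\ge\rho(u)M_T(u)^2+\varepsilon u\Delta\|f\|^2 .$$
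Hence $M_T(u)\le1/\rho(u)$, with strict inequality unless $T$ is a disc.

For a disc, let $f$ instead be the positive function which gives equality in (2.4). The Cauchy–Schwarz inequality for the form of $1-uK$ yields
$$\langle1,f\rangle^2\le M_T(u)\,\langle f,(1-uK)f\rangle=M_T(u)\,\rho(u)\,\langle1,f\rangle^2,$$
and so $M_T(u)=1/\rho(u)$. The theorem now follows from Lemma 2, because $2u/\rho(u)=\pi\phi'(0)/\phi(0)$. □

Since $M_T(u)=1+2\pi Au/L^2+O(u^2)$, Theorem 2 reduces to $4\pi A\le L^2$ as $u\to0$.

### 3.5. The Constant and Some Consequences

At $u=u_*$, multiply the second series in (3.3) by $\sin^2\alpha$ and integrate. This gives
$$m=\frac43-\sum_{n\ge3}\frac{4b_n}{n^3(n^2-4)} .$$
Lemma 4 implies that $|b_n|<1/4$ for $n\ge3$, so that $m<1.342$. With (2.3) we obtain the rigorous bounds
$$1.838<u_*<1.851 .$$
Solving (2.2) numerically by a truncated sine series gives $u_*\approx1.8416$. This figure is not used in any proof.

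The linear dependence on $\Delta$ in (2.5) is of the correct order. The product $L\kappa(T)$ is the norm of the crossing operator for the unnormalised line measure, so it increases with $T$. A polygon circumscribed about a disc of radius $R$ has $1-\Delta=2\pi R/L$, and therefore $\kappa(T)\ge(1-\Delta)/u_*$.

In image analysis, $\gamma_T$ is multiplied by a likelihood. Suppose that the observations are a Poisson point pattern whose intensity is a positive constant on each of the two colours. For given data the likelihood is then bounded above and away from zero, so the posterior measure is finite exactly when $\gamma_T$ is. Thus $\lambda d_T<u_*$ is the weakest condition on $\lambda d_T$ which makes the posterior from the uniform prior proper in every convex window.

Theorem 3 also applies to random graphs. Take $v$ independent isotropic chords of $T$, and retain each edge of their crossing graph independently with probability $c/v$. By Theorem 3.1 of Bollobás et al. (2007), a component of order $v$ appears as $v\to\infty$ if and only if $c\kappa(T)>1$. Among convex domains this happens first in the disc, as $c$ passes $u_*$.

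We have not shown that the disc maximises each coefficient $\langle1,K^n1\rangle$ separately, or that it maximises the cycle terms in (2.6). Nor do we know whether it remains extremal when the area is fixed in place of the mean diameter.
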